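# Generalized statistics: a chain rule for one alphabet size is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous, symmetric and expansible entropies that compose, for independent experiments, by an arbitrary cancellative law. Suppose that for a single $m$ a conditional distribution on $m$ outcomes enters the joint entropy only through fewer than $m-1$ continuous real statistics. We prove that the entropy is then a monotone function of a finite linear combination of Rényi entropies and their derivatives with respect to the order. No differentiability is assumed, and the threshold $m-1$ is optimal. We find the exact number of statistics that each solution needs, and determine which solutions are maximal at the uniform distribution.

## 1. Introduction

Shannon's entropy of a two-stage experiment can be computed from the distribution of the first stage and one number for each conditional distribution of the second. Khinchin [1] made this chain rule the central axiom of his uniqueness theorem. The entropies of Rényi and Tsallis, used in statistical physics for self-similar and for correlated systems, obey deformed versions of it.

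Jizba and Arimitsu [2] combined the two deformations in one system, the J–A axioms, and proposed a hybrid entropy as its unique solution. Ilić and Stanković [3,4] showed that the hybrid entropy violates the J–A chain rule for dependent experiments, and that the true solutions are functions of one Rényi entropy. Other characterizations [5,6,7] lead to the same family. They all allow one real statistic per conditional distribution, restrict the way it enters, and impose the rule for every alphabet size.

In this paper we remove these three restrictions. A distribution on $m$ outcomes has $m-1$ parameters, so a chain rule with $m-1$ statistics says nothing. We show that, for a continuous, symmetric, expansible entropy with a cancellative composition law, a continuous saving of *one* parameter at *one* alphabet size already forces an explicit formula. The solutions include those of the J–A axioms as well as the hybrid entropy of positive order.

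The statement resembles the Darmois–Koopman–Pitman theorem on sufficient statistics [8]. There, however, the log-likelihood is a sum over observations from the outset, and the classical proofs differentiate it. Here neither a sum form nor derivatives are available.

## 2. Rényi and Tsallis entropies: chain rules with one statistic

Let $\Delta_n$ be the simplex of distributions $\mathcal P=(p_1,\dots,p_n)$, and put

$$\psi(\alpha)=\ln\sum_{p_k>0}p_k^\alpha,\qquad \mathcal I_\alpha=\frac{\psi(\alpha)}{1-\alpha},\qquad \mathcal I_1=-\psi'(1),\qquad \mathcal I_\infty=-\ln\max_kp_k .$$

The $\mathcal I_\alpha$ are the Rényi entropies (RE's). The Tsallis entropy is $h_q(\mathcal I_q)$, where $h_q(x)=(e^{(1-q)x}-1)/(1-q)$ and $h_1(x)=x$.

Let an experiment $A$ have distribution $\mathcal P$, and let $\mathcal Q_k$ be the distribution of $B$ given $A=A_k$. Besides continuity, maximality and expansibility, the J–A axioms require

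$$\mathcal D(A\cap B)=\mathcal D(A)\oplus_q f^{-1}\Big(\sum_k\varrho_k(q)\,f(\mathcal D(\mathcal Q_k))\Big).\tag{1}$$

Here $x\oplus_qy=x+y+(1-q)xy$, and $\varrho_k(q)=p_k^q/\sum_ip_i^q$ is the escort distribution. For $q>0$ and continuous $f$, the non-constant solutions found in [4] are $h_q(\kappa\mathcal I_q)$, $\kappa>0$. More general sums and escort orders give increasing functions of a single RE [3,5].

The strongest earlier results known to us are those of Shorrocks [6], on inequality indices, and Leinster [7, Theorem 7.4.3], on diversity measures. They replace the right side of (1) by an unspecified function that is monotone in the numbers $\mathcal D(\mathcal Q_k)$, and they add a replication axiom. Again a single order results. Their settings also admit non-positive orders, which the J–A continuity axiom excludes.

## 3. Hybrid entropy: a chain rule with two statistics

The entropy proposed in [2] is $h_q(\mathcal E_q)$, where

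$$\mathcal E_q=-\sum_k\varrho_k(q)\ln p_k=-\psi'(q)$$

is the Aczél–Daróczy entropy [9]. It is $q$-additive for independent experiments. Jizba and Korbel [10] traced the failure of (1) to the fact that joint escort distributions do not factor into marginal and conditional escorts. Indeed, direct computation gives

$$\mathcal E_q(A\cap B)=\sum_k\omega_k\big(\mathcal E_q(\mathcal Q_k)-\ln p_k\big),\qquad \omega_k=\frac{p_k^q\,e^{(1-q)\mathcal I_q(\mathcal Q_k)}}{\sum_ip_i^q\,e^{(1-q)\mathcal I_q(\mathcal Q_i)}} .$$

This is still a chain rule, but each $\mathcal Q_k$ now supplies two numbers. It suggests counting the statistics in a chain rule and leaving its form free.

## 4. Weakened J–A axioms and solutions

Let $\mathcal D$ be a non-constant real function on $\bigcup_n\Delta_n$. We say that *$d$ statistics suffice for $m$ outcomes* if there are a neighbourhood $\mathcal N$ of the uniform distribution in $\Delta_m$ and a continuous map $T:\mathcal N\to\mathbb R^d$ with the following property. Whenever $B$ has $m$ outcomes, $\mathcal D(A\cap B)$ does not change if one conditional distribution $\mathcal Q_k\in\mathcal N$ is replaced by $\mathcal Q'\in\mathcal N$ with $T(\mathcal Q')=T(\mathcal Q_k)$. Here $\mathcal P$ and the other conditional distributions are arbitrary and are held fixed.

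Let $d(m)$ be the least such $d$. Always $d(m)\le m-1$. Our axioms are:

1. $\mathcal D$ is continuous and symmetric on each $\Delta_n$.
2. The uniform distribution maximizes $\mathcal D$ on each $\Delta_n$.
3. For independent $A$ and $B$, $\mathcal D(A\cap B)=\Phi(\mathcal D(A),\mathcal D(B))$, where $\Phi$ is one-to-one in each argument on the range of $\mathcal D$.
4. $d(m)<m-1$ for at least one $m$.
5. Outcomes of probability zero do not affect $\mathcal D$.

Symmetry is implicit in [2], and so is the condition $1+(1-q)\mathcal D>0$, since the logarithm of this quantity is taken there. Under this condition (1) implies axiom 3. It also implies axiom 4, with $m=3$ and $T=\mathcal D$.

The solutions will be built from

$$H(\mathcal P)=c\,\mathcal I_\infty(\mathcal P)+\sum_{j\ge0}\ \sum_{l=0}^{n_j-1}b_{jl}\,\psi^{(l)}(\alpha_j),\tag{2}$$

where $\alpha_0=1,\alpha_1,\dots$ are finitely many distinct positive numbers and $n_j\ge1$. These are exactly the finite real linear combinations of $\mathcal I_\infty$ and of the derivatives $d^l\mathcal I_\alpha/d\alpha^l$ with $l\geq 0$, $0<\alpha<\infty$.

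Absent coefficients are read as zero. Since $\psi(1)=0$, the coefficient $b_{00}$ is free, and we fix it by

$$c=\sum_j(\alpha_jb_{j0}+b_{j1}).\tag{3}$$

We discard vanishing top terms, so that $b_{j,n_j-1}\ne0$ except possibly when $j=0$ and $n_0=1$. The *rank* of $H$ is $r=\sum_jn_j$ if $c\neq0$, and $r=\sum_jn_j-1$ if $c=0$.

**Theorem 1.** *A non-constant $\mathcal D$ satisfies axioms 1, 3, 4 and 5 if and only if $\mathcal D=h(H)$, where $H$ has the form (2) and $h$ is continuous and strictly increasing on the range of $H$. In that case*

$$d(n)=\min(n-1,r)\qquad\text{for every }n,$$

*and the statistics can be chosen with $\mathcal N=\Delta_n$. If $\Phi=\oplus_q$ and $1+(1-q)\mathcal D>0$, one may take $h=h_q$.*

To treat axiom 2, put

$$\kappa=\sum_jb_{j0},\qquad w(s)=c-\sum_{\alpha_j>s}\big[b_{j0}(\alpha_j-s)+b_{j1}\big],$$

for $s>0$ different from all $\alpha_j$. The function $w$ is piecewise affine, so the conditions below amount to finitely many linear constraints on the coefficients.

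**Theorem 2.** *Let $\mathcal D=h(H)$ be as in Theorem 1.*

*(a) Axiom 2 holds if and only if $b_{jl}=0$ for $l\ge3$, all $b_{j2}\le0$, and $w\ge0$.*

*(b) Axiom 2 and $H\ge0$ both hold if and only if $b_{jl}=0$ for $l\ge2$ and $0\le w(s)\le\kappa s$ for all such $s$. In particular, $H$ is then a finite linear combination of Rényi and Aczél–Daróczy entropies.*

Rank one means $H=\kappa\mathcal I_\alpha$ with $0<\alpha\le\infty$. Thus, given axioms 1, 3 and 5, any one-statistic chain rule for *three* outcomes forces a function of a single RE. No mean, monotonicity or maximality is needed.

For $q>0$, $q\ne1$, the hybrid entropy has rank two. No other mean and no other single continuous statistic can therefore repair (1) for it. It is the case $\theta=1$ of the family $H=(1-\theta)\mathcal I_q+\theta\mathcal E_q$. For this family $w(s)=s$ below $\min(1,q)$ and $w(s)=0$ above $\max(1,q)$. In between, $w$ runs affinely from $1$ to $\theta$ if $q>1$, and from $q-\theta$ to $0$ if $q<1$. Hence (b) holds exactly for $0\le\theta\le q$.

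By (a), the hybrid entropy of positive order satisfies axiom 2 exactly when $q\ge1$. The range $q\ge1/2$ quoted in [11] is thus too wide for large $n$. The dependence of this threshold on $n$ was studied by Stolarsky and Clausing [12].

## 5. Steps in the proof

We first turn distributions into elements of a ring, a viewpoint familiar from the theory of preordered semirings [13]. We then show that this ring is finite-dimensional. The idea of deriving local compactness from a dimension bound goes back to Gleason and Palais [14]. Their theorem needs a bound for all compact metrizable subsets, whereas axiom 4 concerns only sums of $m$ terms. Steps 4–6 supply the missing argument.

### Step 1. Reduction to an additive entropy

The range of $\mathcal D$ is a nondegenerate interval, the increasing union of the compact intervals $\mathcal D(\Delta_n)$. Since $\mathcal D\times\mathcal D$ is a quotient map on $\Delta_n\times\Delta_n$, the operation $\Phi$ is continuous on each $\mathcal D(\Delta_n)^2$. Every compact subinterval of the range lies in some $\mathcal D(\Delta_n)$, so $\Phi$ is continuous. It is also associative.

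By Aczél's theorem [15], a continuous, associative, cancellative operation on a real interval is carried into addition by a continuous strictly increasing function. Hence $\mathcal D=h(H)$ with $H$ additive for independent experiments. For $\oplus_q$ we may take $h=h_q$ directly. Steps 2–8 apply to any such $H$.

### Step 2. Interchangeable blocks

Let $M$ be the set of nonempty formal sums $X=[x_1]+\dots+[x_n]$ with *atoms* $x_i>0$. Multiply them by the rule $[x][y]=[xy]$, and write $[1]=1$, $[0]=0$. Put

$$|X|=\sum_ix_i,\qquad Z_X(\alpha)=\sum_ix_i^\alpha,\qquad\psi_X=\ln Z_X,\qquad H(X)=H\big(x_1/|X|,\dots,x_n/|X|\big).$$

Then $H(XY)=H(X)+H(Y)$. Write $X\sim X'$ if $|X|=|X'|$ and $H(X+Y)=H(X'+Y)$ for all $Y\in M\cup\{0\}$.

This equivalence respects addition and multiplication by $[t]$, hence all products. By axioms 1 and 5 it passes to nonzero limits with a bounded number of atoms. Since $H(XW+YW)=H(X+Y)+H(W)$, we also have

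$$XW\sim X'W\ \Longrightarrow\ X\sim X'\qquad(W\in M).\tag{4}$$

Let $M_1$ consist of the sums whose largest atom is $1$. We claim that

$$X+Y\sim X'+Y\ \Longrightarrow\ X\sim X'\qquad(X,X',Y\in M_1).\tag{5}$$

First suppose that $V+W\sim V'+W$, where $V=W+U$ and $V'=W+U'$ with $U,U'\in M\cup\{0\}$. Adding $U$ gives $2V\sim V+V'$, and adding $U'$ gives $V+V'\sim2V'$. So $V\sim V'$ by (4).

For (5) it is enough to cancel one atom $z\le1$ at a time. The preceding observation handles $z=1$. For $z<1$ put $Y_k=\sum_{i=0}^{k-1}[z^i]$ and apply the observation to

$$V=(X+[z^k])Y_k,\qquad V'=(X'+[z^k])Y_k,\qquad W=[z]Y_k .$$

Both $V$ and $V'$ contain $(1+[z^k])Y_k=\sum_{i=0}^{2k-1}[z^i]$, and hence contain $W$. With (4) we get $X+[z^k]\sim X'+[z^k]$. Letting $k\to\infty$ proves (5).

### Step 3. The quotient ring

Let $\mathcal R$ be the ring of integer combinations of the $[x]$, $0<x\le1$. Put

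$$K=\{X-X':\ X,X'\in M_1,\ X\sim X'\}.$$

This is an additive subgroup. It is an ideal because $[t](X-X')=(1+[t]X)-(1+[t]X')$. Let $\mathcal A=\mathcal R/K$.

By (5), two elements of $M_1$ are equal in $\mathcal A$ exactly when they are equivalent. Every element of $\mathcal A$ is a difference of elements of $M_1$, so by (4) multiplication by any $W\in M_1$ is injective on $\mathcal A$. Distinct atoms remain distinct in $\mathcal A$, since $\sim$ preserves $|X|$.

Map $[0,1]^{2n}$ to $\mathcal A$ by $(x,y)\mapsto\sum[x_i]-\sum[y_i]$. The points $(x,y)$ and $(x',y')$ have the same image exactly when

$$1+\sum[x_i]+\sum[y_i']\ \sim\ 1+\sum[x_i']+\sum[y_i].$$

This relation is closed, so the image $\mathcal A_n$ is compact Hausdorff in the quotient topology.

A direct limit of an increasing sequence of compact Hausdorff spaces is Hausdorff, and such limits commute with finite products [16]. Hence $\mathcal A=\bigcup\mathcal A_n$, with the direct limit topology, is a Hausdorff topological group under addition. The map $x\mapsto[x]$ is continuous on $[0,1]$.

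Take $m$ and $T$ from axiom 4, padding $T$ so that it has $m-2$ components. Fix any $\beta\in(0,1)$ so close to $1$ that all points of $[\beta,1]^m$ normalize into $\mathcal N$. With $|x|=\sum x_i$, define the continuous map

$$\tau:[\beta,1]^m\to\mathbb R^{m-1},\qquad\tau(x)=\big(|x|,\,T(x/|x|)\big).$$

Let $X=\sum[x_i]$. After normalization, $X+Y$ is a joint distribution in which one conditional distribution is $x/|x|$ and the others are deterministic. Therefore

$$\tau(x)=\tau(x')\ \Longrightarrow\ X\sim X'\ \Longrightarrow\ \sum[x_i]=\sum[x_i']\ \text{ in }\mathcal A.\tag{6}$$

In Steps 4–6, an *interval* is a nondegenerate compact subinterval of $(0,1]$. For an interval $J$ put

$$\langle J\rangle=\{[x]-[y]:\ x,y\in J\}\subset\mathcal A,$$

and write $\langle a,b\rangle$ when $J=[a,b]$. These sets are compact, connected and symmetric, and they contain $0$. For $S\subset\mathcal A$, $nS$ denotes the $n$-fold sumset.

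### Step 4. Trading $m+1$ increments for $m-1$

*Every interval $J\subset[\beta,1]$ contains intervals $J_1,\dots,J_{m+1}$ such that*

$$\langle J_1\rangle+\dots+\langle J_{m+1}\rangle\subset(m-1)\langle J\rangle.\tag{7}$$

Let $\Gamma=\{(x,x')\in J^m\times J^m:\tau(x)=\tau(x')\}$. We first show that its covering dimension is at least $m+1$. This is a parametrized Borsuk–Ulam statement (compare [17]), and we prove it by the usual count of zeros modulo 2.

Choose a closed ball $\mathbb B\subset\mathbb R^m\times(0,\infty)$, with centre $\xi_0$, such that $z\pm\rho v\in J^m$ for all $\xi=(z,\rho)\in\mathbb B$ and all unit vectors $v\in\mathbb R^m$. The map

$$g(\xi,v)=\tau(z+\rho v)-\tau(z-\rho v)$$

is odd in $v$. Its zero set embeds in $\Gamma$ and doubly covers a compact set $\Gamma'\subset\mathbb B\times\mathbb{RP}^{m-1}$. Thus $\dim\Gamma'\le\dim\Gamma$.

Suppose $\dim\Gamma'\le m$. A continuous map from a compact metric space of dimension at most $m$ into $\mathbb R^{m+1}$ can be uniformly approximated by maps that omit a given point [18, Ch. VI]. Apply this to the projection $\Gamma'\to\mathbb B$ and extend the perturbation by Tietze's theorem. We obtain a continuous $\varphi:\mathbb B\times\mathbb{RP}^{m-1}\to\mathbb R^{m+1}$ that omits $\xi_0$ on $\Gamma'$, with $\|\varphi-\xi\|$ everywhere smaller than the radius of $\mathbb B$.

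Consider the bundle over the $2m$-manifold $\mathbb B\times\mathbb{RP}^{m-1}$ formed by $m+1$ trivial and $m-1$ tautological line bundles. Its section $(\varphi-\xi_0,\,g)$ has no zero. Its section $(\xi-\xi_0,\,v_1,\dots,v_{m-1})$ has exactly one zero, which is transversal. The linear homotopy between the two has no zero over $\partial\mathbb B$, so it preserves the number of zeros modulo 2. This contradiction gives $\dim\Gamma\ge m+1$.

Next we use Nöbeling's projection argument. Suppose every projection of $\Gamma$ onto $m+1$ of the $2m$ coordinates were nowhere dense. By Baire's theorem, some translate of $\Gamma$ would contain no point with $m+1$ rational coordinates. But the set of points with at most $m$ rational coordinates has dimension $m$ [18]. So one of these compact projections contains a box $J_1\times\dots\times J_{m+1}$.

By (6), every $y$ in this box satisfies an identity

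$$\sum_{i=1}^{m+1}\pm[y_i]=\sum_{i=1}^{m-1}\pm[u_i]\qquad\text{with some }u_i\in J,$$

where the signs do not depend on $y$. Subtracting two such identities gives (7).

By iteration, for every $n$ the interval $J$ contains $(m+1)^n$ intervals $J_l$ such that

$$\sum_l\langle J_l\rangle\subset(m-1)^n\langle J\rangle.\tag{8}$$

### Step 5. Increments near a fixed point

We have no control over the positions of the intervals in (8). The following statement makes their positions irrelevant.

*Given intervals $O_1,\dots,O_m\subset[\beta,1]$, there are $k$ with $1\le k<m$, an interior point $y$ of $O_{k+1}$, and intervals $O_i'\subset O_i$ for $i\le k$, with the following property. For all intervals $J_i\subset O_i'$, some interval $J$ with $y$ in its interior satisfies*

$$\langle J\rangle\subset\langle J_1\rangle+\dots+\langle J_k\rangle.\tag{9}$$

Suppose not. For $k=m-1,\dots,1$ in turn, pick an interior point $y_{k+1}$ of the current $O_{k+1}$. Then shrink $O_1,\dots,O_k$ so that no interval $J$ around $y_{k+1}$ has $\langle J\rangle\subset\sum_{i\le k}\langle O_i\rangle$. Later shrinkings preserve this property.

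We now choose intervals $J_i=[x_i,x_i']\subset O_i$, with increments $\delta_i=[x_i']-[x_i]$, so that at stage $k$

$$\delta_j\notin\sum_{i\le k,\ i\ne j}\langle J_i\rangle\qquad\text{for all }j\le k.\tag{10}$$

Start with $J_1=O_1$, for which $\delta_1\neq0$. Given stage $k$, there are $x_{k+1}<x'_{k+1}$ arbitrarily close to $y_{k+1}$ with $\delta_{k+1}\notin\sum_{i\le k}\langle O_i\rangle$. The sets in (10) are closed, and $\langle J_{k+1}\rangle$ can be put inside any neighbourhood of $0$. So the earlier conditions persist, and we reach stage $k+1$.

By the Borsuk–Ulam theorem, $\tau$ takes equal values at two centrally opposite boundary points of $J_1\times\dots\times J_m$. These points lie on a pair of opposite faces, say the $j$-th. Then (6) gives $\delta_j\in\sum_{i\ne j}\langle J_i\rangle$, contradicting (10) at stage $m$.

### Step 6. Local compactness

Choose $n$ so that $N=(m+1)^n$ and $N'=(m-1)^{n+1}$ satisfy $N\ge8N'$. In each $O_i'$ of Step 5 take $N$ intervals $J_{il}$ as in (8). Apply (9) for each $l$, and let $J$ be the intersection of the resulting intervals around $y$. Then

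$$N\langle J\rangle\subset\sum_{i\le k}\sum_{l\le N}\langle J_{il}\rangle\subset(m-1)^n\sum_{i\le k}\langle O_i\rangle .$$

Use this twice, with disjoint $O_i$ arranged first in increasing and then in decreasing order. In the first case $O_1,\dots,O_k\subset[\beta,y]$. In the second they lie in $[\mu y,1]$ for some $\mu>1$. For $0<x\le\beta$, multiply each inclusion by the corresponding $[x/y]$. We find that $x$ is interior to an interval $J_x$ with

$$N\langle J_x\rangle\subset N'\langle\beta x,x\rangle\qquad\text{and}\qquad N\langle J_x\rangle\subset N'\langle\mu x,x/\beta\rangle.\tag{11}$$

Put $S=\langle\beta^3,\beta\rangle$. For every $x\in[\beta^3,\beta]$ we have $N\langle J_x\rangle\subset N'S$: use the first inclusion if $x\ge\beta^2$, and the second otherwise. Cover $[\beta^3,\beta]$ by $J_{x_1},\dots,J_{x_L}$, and put $a=2LN'$ and $C=aS$.

An element of $2C$ is a signed sum of $4a$ atoms. Replace each atom by a point $x_l$ whose interval contains it. The resulting sums form a finite set $F$. If $a_l$ atoms are assigned to $x_l$, the error lies in $\big(\sum_l\lceil a_l/N\rceil N'\big)S$. The multiplier is at most $(4a/N+L)N'\le a$. Hence

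$$2C\subset C+F.\tag{12}$$

Thus $C$ is a compact approximate subgroup, and we can use a standard argument for such sets. Give $G=\bigcup_jjC$ the direct limit topology. It is a connected Hausdorff topological group, and its inclusion in $\mathcal A$ is continuous.

By (12), each $jC$ is covered by finitely many translates of $C$. These translates are closed, and those containing $0$ lie in $2C$. So $2C$ contains a neighbourhood of $0$ in every $jC$. Choose an open $U\ni0$ in $\mathcal A$ with $U\cap4C\subset2C$.

Let $g\in U\cap2C$, and let $g'\in jC$ be close enough to $g$. Then $g'\in U$, and $g'-g\in(j+2)C$ is close to $0$, so $g'-g\in2C$. It follows that $g'\in U\cap4C\subset2C$. Hence $U\cap2C$ is open in $G$, and *$G$ is locally compact*. In particular, each compact subset of $G$ lies in some $jC$.

Finally, every set $\langle\epsilon,\beta\rangle$ with $0<\epsilon\leq\beta^3$ lies in some $jC$. This is clear for $\epsilon=\beta^3$. If it holds for $\epsilon$, cover $[\epsilon/\mu,\epsilon]$ by finitely many $J_x$ with $x$ in that interval. The second inclusion in (11) then gives it for $\epsilon/\mu$.

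Consequently $G$ is an ideal, and for $t\in[t_0,1]$, $t_0>0$, the sets $[t](jC)$ lie in one fixed $j'C$. The action $(t,g)\mapsto[t]g$ is induced on $[t_0,1]\times jC$ by a continuous map of the atoms. It is therefore continuous from $(0,1]\times G$ to $G$.

### Step 7. Identification of the ring

A connected locally compact abelian group is the product of a Euclidean space and a compact group $G_0$ [19, Theorem 9.14]. As the largest compact subgroup, $G_0$ is preserved by every $[t]$. For a character $\chi$ of $G_0$, the characters $g\mapsto\chi([t]g)$ vary continuously in the discrete dual group, so they all equal $\chi$. Thus $[t]g=g$ on $G_0$. But $[t]g\to0$ in $\mathcal A$ as $t\to0$, so $G_0=0$.

Hence $G$ is a finite-dimensional real vector space. The $[t]$ act on it as a continuous one-parameter semigroup of linear maps, so $[t]$ acts as $t^\Omega$ for some matrix $\Omega$. In particular, it acts invertibly.

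*The eigenvalues of $\Omega$ are real.* Each $W\in M_1$ acts injectively as $Z_W(\Omega)$, so $Z_W(\zeta)\ne0$ at every eigenvalue $\zeta$. By rescaling, the same holds for all $W\in M$. Suppose $\zeta\notin\mathbb R$. The map $(x,y)\mapsto x^\zeta+y^\zeta$ has rank two wherever $(x/y)^{\zeta-1}\notin\mathbb R$, so its image contains a disc. Multiplication by a suitable $t^\zeta$ moves the centre of this disc to the negative real axis. Then $Z_X(\zeta)=-k/k'$ for some $X\in M$ and positive integers $k,k'$. The sum $W=k'X+k$ gives a contradiction.

*The eigenvalues are positive.* Suppose $\Omega g=\alpha g$ with $\alpha\le0$. Then $g=[t](t^{-\alpha}g)$, and the vectors $t^{-\alpha}g$, $0<t\le1$, stay in one $jC$. The sets $[t](jC)$ shrink to $0$ in $\mathcal A$ as $t\to0$. So $g=0$.

*The ideal $G$ is all of $\mathcal A$.* For $x\le\beta$, the sequence

$$[x]-[\beta^jx]=\sum_{i=0}^{j-1}\beta^{i\Omega}\big([x]-[\beta x]\big)$$

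converges in $G$, and it converges to $[x]$ in $\mathcal A$. Hence $G=[\beta]\mathcal A$.

The whole construction applies equally to any $\beta'\in(\beta,1)$. It shows that $[\beta]$ acts invertibly on $[\beta']\mathcal A$, so $[\beta']\mathcal A\subset[\beta]\mathcal A=G$. Thus $[x]\in G$ for all $x<1$. From $\beta^\Omega[x]=x^\Omega[\beta]$ we get $[x]=(x/\beta)^\Omega[\beta]$. Letting $x\to1$ gives $1\in G$, as required.

Let the minimal polynomial of $\Omega$ have roots $\alpha_j>0$ with multiplicities $n_j$. The image of $X\in M_1$ in $\mathcal A$ is $Z_X(\Omega)1$. Hence $H(X)$ is determined by the numbers $Z_X^{(l)}(\alpha_j)$, $l<n_j$.

### Step 8. The form of the entropy

Put $\nu=\sum n_j$ and $\Psi(X)=(\psi_X^{(l)}(\alpha_j))_{j,\,l<n_j}\in\mathbb R^\nu$. This vector is related to the numbers $Z_X^{(l)}(\alpha_j)$ by a smooth invertible change of variables, and $\Psi(XY)=\Psi(X)+\Psi(Y)$. Therefore $H=\lambda\circ\Psi$ on $M_1$, with $\lambda$ additive on the semigroup $\Psi(M_1)$. What follows parallels the characterization of cumulants among additive functions of finitely many moments [20].

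The derivatives of the $\nu$ functions $x^{\alpha_j}\ln^lx$ are linearly independent on every interval. So $x\mapsto\Psi(1+\sum_{i\le\nu}[x_i])$ is a local diffeomorphism at some point of $(0,1)^\nu$. Thus $\Psi(M_1)$ contains a ball on which $\lambda$ is continuous. By taking differences, $\lambda$ extends to an additive function on $\mathbb R^\nu$, and continuity on a ball makes it linear.

Dividing the atoms of a general $X\in M$ by the largest one, we obtain

$$H(X)=\sum_{j,l}b_{jl}\,\psi_X^{(l)}(\alpha_j)-c\ln\max X,\tag{13}$$

with $c$ given by (3). For $|X|=1$ this is (2).

### Step 9. The converse and the number of statistics

Let $H$ have the reduced form (2). By (3), formula (13) holds for it. Axioms 1, 3 and 5 for $h(H)$ are immediate, since $x^\alpha\ln^lx\to0$ as $x\to0$ when $\alpha>0$.

We have $Z_{A\cap B}(\alpha)=\sum_kp_k^\alpha Z_{\mathcal Q_k}(\alpha)$, and the largest joint probability is $\max_k(p_k\max\mathcal Q_k)$. By Leibniz's rule it suffices to know the numbers $Z_{\mathcal Q_k}^{(l)}(\alpha_j)$, $l<n_j$, together with $\max\mathcal Q_k$ if $c\ne0$. Omitting $Z_{\mathcal Q_k}(1)=1$ leaves $r$ continuous statistics. So $d(n)\le\min(n-1,r)$, and axiom 4 holds.

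For the lower bound, let $\Lambda=\prod_j\mathbb R[\varepsilon]/(\varepsilon^{n_j})$. Let $\bar X\in\Lambda$ list the Taylor polynomials of $Z_X$ at the $\alpha_j$. The sum in (13) equals $\ell(\ln\bar X)$, where the linear functional $\ell$ takes the value $l!\,b_{jl}$ on $\varepsilon^l$ in the $j$-th factor.

Suppose $X\sim X'$, and let $t$ exceed all their atoms. From $H(k[t]+X)=H(k[t]+X')$ we get

$$\ell\Big(\ln\big(1+k^{-1}\overline{[1/t]}\,\bar X\big)\Big)=\ell\Big(\ln\big(1+k^{-1}\overline{[1/t]}\,\bar X'\big)\Big).$$

Multiplying by $k$ and letting $k\to\infty$ gives $\ell\big(\overline{[1/t]}(\bar X-\bar X')\big)=0$. These elements $\overline{[1/t]}$ span $\Lambda$, so $\ell$ vanishes on the ideal generated by $\bar X-\bar X'$.

If the $j$-th component of $\bar X-\bar X'$ were nonzero, this ideal would contain $\varepsilon^{n_j-1}$ in that factor, forcing $b_{j,n_j-1}=0$. That can happen only for $j=0$ and $n_0=1$, where the component is $|X|-|X'|=0$. Hence $\bar X=\bar X'$, and (13) gives $c\max X=c\max X'$.

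Now suppose $d$ statistics suffice for $n$ outcomes, and form $\tau$, with values in $\mathbb R^{d+1}$, as in Step 3. We have just shown that $\tau(x)$ determines $(\bar X,c\max X)$. By the linear independence used in Step 8, the latter map has rank $\min(n,r+1)$ at some point of $(\beta,1)^n$ with distinct coordinates. When $c\neq0$, choose $n-1$ atoms first and take the last one larger.

So $\tau$ is injective on a disc of dimension $\min(n,r+1)$. Invariance of domain gives $d+1\ge\min(n,r+1)$. This proves Theorem 1. ∎

### Step 10. Maximality

Since $h$ is increasing, we may work with $H$. By (13), the uniform distribution on $n$ outcomes has $H=\kappa\ln n$.

*Sufficiency.* By continuity we may assume that all $n$ probabilities are positive. Then $\psi(0)=\ln n$, $\psi''\ge0$ and $\psi'(\infty)=-\mathcal I_\infty$. If $b_{jl}=0$ for $l\ge3$, Taylor's formula at $0$ and (3) give

$$H=\kappa\ln n-\int_0^\infty w(s)\,\psi''(s)\,ds+\sum_jb_{j2}\,\psi''(\alpha_j).$$

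This proves sufficiency in (a). In (b) we have $\kappa\ge0$, and $H\ge0$ follows from

$$\int_0^as\,\psi''(s)\,ds=\ln n-\mathcal I_1(\varrho(a))\le\ln n\qquad(a>0).$$

*Necessity.* Take $X=k[e^t]+k'[1]$ with $t>0$. Write $k/k'=e^{u-ts}$ with $s>0$, and put $\sigma(x)=\ln(1+e^x)$. By (13),

$$H(X)=\kappa\ln k'+\Xi,\qquad\Xi=\sum_{j,l}b_{jl}\,t^l\,\sigma^{(l)}\big(t(\alpha_j-s)+u\big)-ct .$$

Axiom 2 says that $\Xi\le\kappa\,\sigma(u-ts)$. The ratios $k/k'$ are dense in $(0,\infty)$, so this holds for all real $u$. Fix $s$ and $u$ and let $t\to\infty$. The right side tends to $0$.

If $s$ differs from all $\alpha_j$, then $\Xi=-t\,w(s)+O(1)$, so $w(s)\ge0$.

If $s=\alpha_j$ and $l=n_j-1\ge2$, then $\Xi=b_{jl}\sigma^{(l)}(u)t^l+O(t^{l-1})$. So $b_{jl}\sigma^{(l)}(u)\le0$ for all $u$. For $l\ge3$ the function $\sigma^{(l)}$ takes both signs, because $\sigma^{(l-1)}$ is not identically zero and vanishes at $\pm\infty$. Hence $l=2$ and $b_{j2}<0$. This proves (a).

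For (b), take $k=1$, $u=0$ and $t=(\ln k')/s$, so that $H(X)=\kappa st+\Xi$. Let $k'\to\infty$. Away from the $\alpha_j$, the condition $H\ge0$ gives $w(s)\le\kappa s$. At $s=\alpha_j$ it excludes $b_{j2}<0$. This proves Theorem 2. ∎

## 6. Conclusions and outlooks

Non-constant entropies obeying axioms 1, 3 and 5 fall into two classes. Either they are monotone functions of an expression (2), and $r$ statistics serve for all alphabet sizes, or $d(n)=n-1$ for every $n$. No intermediate growth of $d(n)$ occurs.

The second class is not empty. The additive entropy $H=\int_2^3\mathcal I_\alpha\,d\alpha$ satisfies axioms 1, 2, 3 and 5. On the distributions at the end of Step 10, with $2<s<3$, the ratio $(\ln n-H)/t$ tends to $\int_s^3\frac{\alpha-s}{\alpha-1}\,d\alpha$. This function of $s$ is strictly convex, whereas (2) would give the piecewise affine limit $w(s)$. By Steps 2–8, this entropy violates axiom 4.

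The example shows that the threshold $m-1$ cannot be improved. It also shows that continuity of $T$ cannot simply be dropped, since one discontinuous real statistic can encode a whole distribution.

Our proof uses the cancellative composition law already in Step 2, where it makes the equivalence defining $\mathcal A$ closed. We do not know whether $d(n)$ must be either bounded or equal to $n-1$ when axiom 3 is omitted.

## References

[1] A. I. Khinchin, *Mathematical Foundations of Information Theory*, Dover, 1957.

[2] P. Jizba, T. Arimitsu, Generalized statistics: yet another generalization, Physica A 340 (2004) 110.

[3] V. M. Ilić, M. S. Stanković, Physica A 411 (2014) 138; arXiv:1311.0323.

[4] V. M. Ilić, M. S. Stanković, Physica A 466 (2017) 160; arXiv:1609.00404.

[5] P. Jizba, J. Korbel, When Shannon and Khinchin meet Shore and Johnson, arXiv:1909.12677.

[6] A. F. Shorrocks, Inequality decomposition by population subgroups, Econometrica 52 (1984) 1369.

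[7] T. Leinster, *Entropy and Diversity: The Axiomatic Approach*, Cambridge University Press, 2021; arXiv:2012.02113.

[8] B. O. Koopman, Trans. Amer. Math. Soc. 39 (1936) 399.

[9] J. Aczél, Z. Daróczy, Publ. Math. Debrecen 10 (1963) 171.

[10] P. Jizba, J. Korbel, On the uniqueness theorem for pseudo-additive entropies, arXiv:1709.06359.

[11] M. N. Çankaya, J. Korbel, Physica A 474 (2017) 1; arXiv:1611.02157.

[12] K. B. Stolarsky, SIAM J. Math. Anal. 11 (1980) 242; A. Clausing, SIAM J. Math. Anal. 14 (1983) 203.

[13] T. Fritz, Abstract Vergleichsstellensätze for preordered semifields and semirings I, SIAM J. Appl. Algebra Geom. 7 (2023) 505.

[14] A. M. Gleason, R. S. Palais, On a class of transformation groups, Amer. J. Math. 79 (1957) 631.

[15] J. Aczél, Bull. Soc. Math. France 76 (1949) 59; R. Craigen, Zs. Páles, Aequationes Math. 37 (1989) 306.

[16] S. P. Franklin, B. V. Smith Thomas, A survey of $k_\omega$-spaces, Topology Proc. 2 (1977) 111.

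[17] T. Schick, R. S. Simon, S. Spież, H. Toruńczyk, A parametrized version of the Borsuk–Ulam theorem, Bull. London Math. Soc. 43 (2011) 1035.

[18] W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[19] E. Hewitt, K. A. Ross, *Abstract Harmonic Analysis I*, Springer, 1963.

[20] L. Mattner, What are cumulants?, Doc. Math. 4 (1999) 601; S. de la Cerda, A characterization of the cumulants as continuous moment-based statistics, arXiv:2606.29615.
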